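# Learning finite cover automata from a nearly quadratic number of queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ipate's $L^l$ algorithm learns a minimal deterministic finite cover automaton (DFCA) with at most $n$ language queries and $O(p(mn^3+n^4))$ membership queries. Here $n$ is the number of states of the result, $p$ is the size of the alphabet and $m$ bounds the length of the counterexamples. We give a deterministic polynomial-time algorithm for the same problem that uses at most $n$ language queries and $O(pn^2\log^2 n+n\log m)$ membership queries. This is within a factor $O(\log^2 n)$ of the Rivest–Schapire bound for ordinary automata. For $p\ge3$, every deterministic learner with the same guarantee on language queries needs $\Omega(pn^2)$ membership queries, so the exponents of $p$ and $n$ are optimal.

*Keywords:* Learning from queries; Finite automata; Cover automata; Query complexity

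## 1. Introduction

A state-based model of a system often has to be inferred from experiments. Angluin [1] showed that a deterministic finite automaton (DFA) can be learned in polynomial time from membership and equivalence queries. Rivest and Schapire [2] reduced the cost to $n$ equivalence queries and $O(pn^2+n\log m)$ membership queries, for $n$ states, $p$ input symbols and counterexamples of length at most $m$. The more recent $L^\#$ algorithm [3] has the same asymptotic bound.

When only sequences of length at most $l$ matter, it is enough to find an automaton that is correct on these. Such *cover automata*, studied by Câmpeanu, Sântean and Yu [4], can be far smaller than the minimal DFA of the finite language they describe. Ipate [5] gave an algorithm, $L^l$, that learns a minimal cover automaton with at most $n$ language queries and $O(p(mn^3+n^4))$ membership queries, where $n$ is now the size of the cover automaton. Marin and Istrate [6] extended it to trees. Cover automata are also a special case of separating automata, which Laumen, Snel and Vaandrager [7] learn with a variant of $L^\#$, but their bounds for that more general problem are exponential. To our knowledge, the bound of [5] has remained the best for cover automata.

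This paper presents an algorithm, called $L^l_F$, that keeps the bound of $n$ language queries and needs only
$$O(pn^2\log^2n+n\log m)$$
membership queries (Theorem 7.1). It works in exactly the model of [5]: it is deterministic, it does not know $n$, and it accepts arbitrary counterexamples.

Several ingredients are borrowed. Similarity of sequences comes from [4,5]. Pairwise separated states and candidate sets are used as in [3,7], and [7] also replaces states by shorter ones. Binary search on counterexamples is from [2]. Our merging schedule is the logarithmic method of Bentley and Saxe [8], and Lemma 7.1 uses a sum-of-logarithms potential in the style of [9]. The lower bound (Theorem 7.2) adapts a standard adversary argument for DFAs, see [10,11], and is included to show how little room is left. The new part is a way of using short access sequences without verifying them, while limiting the work lost when they prove wrong.

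Section 2 fixes the notation and Section 3 recalls the cost of $L^l$. Section 4 describes the new algorithm. Section 5 shows that its data are maintained correctly, and Section 6 shows that it returns a minimal DFCA. Section 7 counts the queries, and Section 8 concludes.

## 2. Preliminaries

Let $A$ be an alphabet with $p$ symbols. We write $\epsilon$ for the empty sequence, $\|x\|$ for the length of $x$, and $A[l]$ for the set of sequences of length at most $l$. Sequences are ordered by length and then lexicographically. The size of a set $X$ is $|X|$. Logarithms are binary unless a base is shown.

### 2.1. Cover automata and queries

Let $U\subseteq A[l]$. A *DFCA of $U$ w.r.t. $l$* is a complete DFA whose language $L$ satisfies $L\cap A[l]=U$. For the analysis we fix a DFCA $M$ with the least possible number $n$ of states, and put $\lambda=1+\log n$. For $x\in A[l]$, let $T(x)=1$ if $x\in U$ and $T(x)=0$ otherwise.

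The learner knows $A$ and $l$. A *membership query* returns $T(x)$ for a chosen $x\in A[l]$. Answers are stored, so no query is repeated. A *language query* submits a DFA. It succeeds if this is a DFCA of $U$, and otherwise returns a sequence of $A[l]$ on which the DFA is wrong. We let $m\ge2$ bound the length of these counterexamples.

### 2.2. Separation and similarity

A sequence $w$ *fits* $x$ if $\|xw\|\le l$. It *separates* $x$ and $y$ if it fits both and $T(xw)\ne T(yw)$. Given a set $W$ of sequences, $x$ and $y$ are *similar*, written $x\sim y$, if no member of $W$ separates them. We use three facts.

* **(F1)** A set of pairwise separated sequences has at most $n$ elements, because they reach distinct states of $M$.
* **(F2)** If $w$ separates $x$ and $y$ and fits $z$, then it separates $z$ from exactly one of $x$ and $y$.
* **(F3)** If $x\sim z$, $z\sim y$ and $\|z\|\le\max\{\|x\|,\|y\|\}$, then $x\sim y$. This is [5, Lemma 5.1], and it follows from (F2).

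## 3. The $L^l$ algorithm

The $L^l$ algorithm fills a table with the values $T(sw)$, where $s\in S\cup SA$ and $w\in W$. Entries longer than $l$ are unavailable. Consequently it adds a row not only for a new state, but also for a shorter way of reaching a known state. Likewise, it adds a column for a shorter way of separating two known states. The analysis in [5, Section 7] allows $O(n^2)$ additions of each kind. Together with the prefixes of the counterexamples, this gives $O(p(mn+n^2))$ rows and $O(n^2)$ columns.

A better treatment of counterexamples does not remove the main difficulty. One new state can shorten the access sequences of many others, and verifying one access sequence can take about $n$ queries. Verifying every shortened sequence therefore gives only a cubic bound.

We instead arrange the access sequences in forests and verify few of them. When an unverified sequence proves wrong, we obtain a new state and discard just one small subtree of each forest. Merging keeps the number of forests logarithmic.

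## 4. The $L^l_F$ algorithm

### 4.1. The observation structure

**States.** The learner keeps a set $Q\subseteq A[l]$ of *states*, with $\epsilon\in Q$. We write $N=|Q|$. Any two distinct states have a *witness* $w(q,r)=w(r,q)$ that separates them. Put $V(q)=\{w(q,r)\mid r\in Q,\ r\neq q\}$.

**Definition 4.1.** A sequence $x$ is a *copy* of $q$ if $\|x\|\le\|q\|$ and $T(xw)=T(qw)$ for all $w\in V(q)$.

Checking this takes fewer than $N$ queries. Every state is a copy of itself.

**Tests.** A growing set $W$ of *tests* defines the relation $\sim$. For $q\in Q$, let
$$D(q)=\{r\in Q\mid r\le q,\ r\sim q\}.$$
The *level* of $q$ is $\lfloor\log|D(q)|\rfloor$.

**Sponsors.** For each $q\in Q$ and $a\in A$ there is a copy $y(q,a)$ of $q$, called a *sponsor* of $q$. Put $u(q,a)=y(q,a)a$. A sequence $w$ is *covered for $(q,a)$* if $w\in W$ and $w$ fits $u(q,a)$.

**Forests.** There is a stack of rooted forests, each with an integer *rank*. The vertices of a forest $F$ form a subset of $Q$, and its edges are labelled by symbols. Each vertex $q$ carries a sequence $x_F(q)$, called an *alias* of $q$.

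**Records.** A triple $(q,a,r)\in Q\times A\times Q$ has at most one *record*. A record is a pair $(F,w)$ such that $q$ is a vertex of $F$ and $w$ separates $x_F(q)a$ from $r$. It is stored at the vertex $q$ of $F$. The *load* of a vertex is the number of records in its subtree. The *candidates* for a transition are
$$C(q,a)=\{r\in Q\mid (q,a,r)\text{ has no record}\}.$$

The following invariants are maintained.

* **(I1)** Witnesses, sponsors and records have the properties just stated, and every $C(q,a)$ is non-empty.
* **(I2)** In each forest $F$ the aliases are distinct, $\|x_F(q)\|\le\|q\|$, and the alias of a root is a copy of it. If $F$ has an edge from $q$ to $r$ labelled $a$, then $x_F(r)=x_F(q)a$, and every $w\in V(r)$ satisfies
$$T(x_F(r)w)=T(rw),\quad\text{or}\quad w\text{ is covered for }(q,a)\text{ and }T(u(q,a)w)=T(rw).$$
* **(I3)** If $q$ belongs to $F$ and to a forest $G$ lower in the stack, then $\|x_F(q)\|\le\|x_G(q)\|$.
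* **(I4)** Every vertex other than a root has load at most $2N$.

By (I2), a vertex has at most $p$ children.

**Definition 4.2.** A *representative* of $q$ is a copy or an alias of $q$. A *conflict* consists of two representatives of one state and a sequence that separates them. An *escape* consists of a vertex $q$ of the top forest $F$, a symbol $a$ and, for each $r\in C(q,a)$, a sequence that separates $x_F(q)a$ from $r$.

In particular, an alias of $q$ that is found not to be a copy is in conflict with $q$.

### 4.2. Definition of the automaton

Suppose that the top forest contains every state, and write $x(q)$ for its aliases.

**Definition 4.3.** The DFA $H$ has state set $Q$, initial state $\epsilon$ and final states $\{q\mid T(x(q))=1\}$. Its next state $h(q,a)$ is the least member of $C(q,a)$. We put $H_q(w)=1$ if $H$ accepts $w$ from $q$, and $H_q(w)=0$ otherwise.

The automaton is updated whenever a candidate set changes.

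**Definition 4.4.** A sequence $w$ is *ambiguous* if there are $q$, $a$ and $r,r'\in C(q,a)$ such that $w$ fits $x(q)a$ and $H_r(w)\ne H_{r'}(w)$.

### 4.3. Procedures

In this subsection $F$ is the top forest. Reporting a conflict or an escape stops all running procedures.

**Normalize.**

1. While there are $q\in Q$ and $r\in D(q)\setminus\{q\}$ with $|D(r)|>|D(q)|/2$, add $w(q,r)$ to $W$.
2. For each pair of states $q\not\sim r$, let $w$ be the least test that separates them. If $w\neq w(q,r)$, check whether $w$ separates $q$ or $r$ from one of its own aliases or sponsors. If so, report the conflict. If not, set $w(q,r)=w$.

**Store$(q,a,r,w)$.**

1. If $q$ lies in the subtree of a child $c$ of a root of $F$, and $c$ has load $2N$, make a *cut*. That is, choose a vertex $v$ in this subtree with load at least $N$, all of whose children have load less than $N$. If $x_F(v)$ is a copy of $v$, delete the edge entering $v$. Otherwise report the conflict.
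2. Make $(F,w)$ the record of $(q,a,r)$, replacing any earlier record.

Suppose that $w$ separates two members of $C(q,a)$ and fits $x_F(q)a$. By (F2), it separates $x_F(q)a$ from exactly one of the two, say $r$. To *prune with $w$* means to find this $r$ and call Store$(q,a,r,w)$.

An *offer* for a state $r\notin F$ is a sequence of one of the following kinds:

* **(O1)** $r$ itself, or the alias of $r$ in a forest in which $r$ is a root;
* **(O2)** $x_F(q)a$, where $q\in F$ and some forest has an edge from $q$ to $r$ labelled $a$;
* **(O3)** $x_F(q)a$, where $q\in F$ and $C(q,a)=\{r\}$.

**Fill.** Put $K=\lceil4(1+\log N)\rceil$. Initially no vertex is *pending*. Repeat the following until $F$ contains every state.

1. Among the offers for all states outside $F$, choose a shortest one, $x$. Let it be an offer for $r$.
2. If $x$ is already the alias of a vertex $r'$ of $F$, query $T(xw(r,r'))$. If this separates $x$ from $r'$, report the conflict. Otherwise *reject* $x$.
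3. If $x=x_F(q)a$ is of kind (O2) or (O3), examine each $w\in V(r)$.
   * If $w$ is covered for $(q,a)$ and $T(u(q,a)w)=T(rw)$, do nothing.
   * Otherwise query $T(xw)$. If it differs from $T(rw)$, *reject* $x$. If it equals $T(rw)$ and $w$ is covered, report a conflict: $aw$ separates $x_F(q)$ from $y(q,a)$.
4. Insert $r$ with alias $x$. For kind (O1), make it a root. For the other kinds, attach it to $q$ by an edge labelled $a$, mark it pending, and put
$$B(r)=\{s\in Q\setminus\{r\}\mid w(r,s)\in W\text{ and }w(r,s)\text{ does not fit }u(q,a)\}.$$
5. For each $b\in A$, while the witness of two members of $C(r,b)$ fits $xb$, prune $C(r,b)$ with it.
6. While there are $K$ pending vertices of the same level whose sets $B(\cdot)$ have a common element, call Renew on them.

A rejection provides a sequence $w\in V(r)$ that separates $x$ from $r$. This cannot happen for kind (O1), where $x$ is a copy. For kind (O2), invariant (I2) for the existing edge gives an alias or sponsor $x'$ of $q$ with $T(x'aw)=T(rw)$. Then $aw$ separates $x'$ from $x_F(q)$, and this conflict is reported. For kind (O3), the rejection is reported as an escape.

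**Renew.** For each of the $K$ vertices $r$, inserted with alias $x=x_F(q)a$, check that
$$x_F(q)\text{ is a copy of }q,\qquad x\sim r,\qquad x\sim u(q,a).$$
Any failure gives a conflict, which is reported. If all checks succeed, set $y(q,a)=x_F(q)$ for each of these vertices and remove their pending marks.

### 4.4. The algorithm

Initially $Q=\{\epsilon\}$, all sponsors are $\epsilon$, and there are no tests, forests or records. The algorithm runs in *phases*, each with the following steps.

* **Step 1.** Call Normalize.
* **Step 2.** If the stack has two top forests of equal rank, call Fill. Then, while the top forest $F$ and the forest $G$ below it have equal rank, merge them:
  * For each record $(G,w)$ of a triple $(q,a,r)$, query $T(x_F(q)aw)$. If it equals $T(rw)$, report the conflict between $x_F(q)$ and $x_G(q)$. Otherwise *move* the record by calling Store$(q,a,r,w)$.
  * Delete $G$ and increase the rank of $F$ by one.
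* **Step 3.** Push an empty forest of rank $0$ and call Fill.
* **Step 4.** While an ambiguous sequence exists, take a shortest one, $w$, with $q,a,r,r'$ as in Definition 4.4. If $w$ separates $r$ and $r'$, prune $C(q,a)$ with it. Otherwise obtain a conflict or an escape by Lemma 6.4.
* **Step 5.** Submit $H$ in a language query. On success, return $H$. Otherwise obtain a conflict or an escape by Lemma 6.5.

A conflict or an escape ends the phase at once. The set $Q$ is then enlarged by Lemma 5.1 or Lemma 5.2, and a new phase begins.

**Example 4.1.** Take $U=\{aa,bb,bab\}$ and $l=3$, as in [5]. In the first phase $H$ has one state and rejects everything. The counterexample $aa$ shows that the suffix $a$ separates $x(\epsilon)a=a$ from its only candidate $\epsilon$. This is an escape, and $a$ becomes a state with $w(\epsilon,a)=a$.

## 5. Correctness of the construction

### 5.1. Enlarging the state set

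**Lemma 5.1.** *Given a conflict, $O(N\lambda)$ membership queries suffice to increase $N$ by one while preserving the invariants. If there are $g$ forests, at most $(3g+1)pN$ records are destroyed.*

**Proof.** We first find two separated copies of one state. Check whether the two representatives in the conflict are copies. If both are, we use them.

Otherwise some alias in a forest $F$ is not a copy. The alias of the root above it is a copy. Binary search on the path between them uses $O(\lambda)$ copy checks. It finds an edge from $z$ to $r$, labelled $a$, such that $x_F(z)$ is a copy of $z$ but $x_F(z)a$ is not a copy of $r$. Take $w\in V(r)$ with $T(x_F(z)aw)\ne T(rw)$. By (I2), $w$ fits $y(z,a)a$ and $T(y(z,a)aw)=T(rw)$. Thus $aw$ separates the copies $x_F(z)$ and $y(z,a)$ of $z$.

In both cases we have separated copies $z_1,z_2$ of a state $z$. Here $z\neq\epsilon$, since $\epsilon$ has only one copy. Delete $z$ from $Q$. In every forest delete the subtree of $z$ with its records, and delete all records of triples $(q,a,z)$.

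Add $z_1$ and $z_2$ as states, each serving as its own sponsor for every symbol. Both count as new, even if one equals $z$. Their witness is the sequence that separates them. For every other state $r$, put $w(z_i,r)=w(z,r)$. This is a witness because $z_i$ is a copy of $z$.

The set $V(r)$ is unchanged for every surviving state $r$, and every candidate set contains $z_1$. Hence the invariants hold. In each forest, $z$ held at most $pN$ records and had at most $p$ children, each of load at most $2N$. At most $pN$ further records had third component $z$. This gives the stated bound. □

**Lemma 5.2.** *Given an escape and $g$ forests, $O((p+g)N)$ membership queries suffice either to find a conflict or to increase $N$ by one, preserving the invariants and all records.*

**Proof.** Let $v=x_F(q)a$ be the sequence of the escape. For $r\notin C(q,a)$, let $(G,w)$ be the record of $(q,a,r)$. By (I3), $w$ fits $v$. By (F2), it separates $v$ from $r$ or from $x_G(q)a$. In the second case $aw$ separates two aliases of $q$, which is a conflict. So we may assume that for every $r\in Q$ we have a sequence $w_r$ separating $v$ from $r$.

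Check, for every $r$, whether $w_r$ separates $r$ from one of its aliases or sponsors. If so, we have a conflict. If not, add $v$ to $Q$ as its own sponsor, with $w(v,r)=w_r$. The only possible new member of $V(r)$ is $w_r$, so the checks ensure (I1) and (I2). The other invariants are unaffected. □

In both lemmas, a new state is at most one symbol longer than an old one. By induction,
$$\|q\|\le N-1\quad\text{for all }q\in Q.\tag{1}$$

### 5.2. The invariants

**Lemma 5.3.** *The procedures of Section 4.3, pruning and merging preserve (I1)–(I4), even when they are interrupted.*

**Proof.** Adding tests only enlarges the sets of covered sequences. Normalize changes a witness only after checking it on all affected aliases and sponsors.

Store creates a root only after a copy check. If it makes a cut, every non-root on the path to $q$ then has load at most $N$. If it does not, these loads are less than $2N$. In both cases the new record preserves (I4).

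Pruning removes one of two candidates, and moving a record removes none. In Step 2, Fill ensures that $x_F(q)$ exists, and (I3) ensures that the query fits.

In Fill, $\|x\|\le\|r\|$ because $r$ is itself an offer. Items 2 and 3 ensure the rest of (I2). For (I3), suppose that $r$ belongs to a lower forest $G$. On the path in $G$ from a root to $r$, let $s$ be the first vertex that is not yet in $F$.

* If $s$ is the root, then $x_G(s)$ is an offer of kind (O1).
* Otherwise $s$ has an offer of kind (O2). By (I3) for its parent, this offer has length at most $\|x_G(s)\|$.

Since $x$ is a shortest offer, $\|x\|\le\|x_G(s)\|\le\|x_G(r)\|$.

Finally, consider Renew. Distinct pending vertices have distinct aliases, hence distinct pairs $(q,a)$. So $u(q,a)$ has not changed since $B(r)$ was defined. As $B(r)\neq\emptyset$, we have $\|x\|\le\|r\|<\|u(q,a)\|$. Every covered test therefore remains covered, and it keeps its value because $x\sim u(q,a)$. The new sponsor is a copy. Thus (I1) and (I2) hold for all forests. □

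## 6. Correctness of the $L^l_F$ algorithm

We show that Steps 4 and 5 can be carried out as claimed. The lemmas of this section concern a phase in which Step 3 has been completed.

**Lemma 6.1.** *If $r\in C(q,a)$, then $\|x(r)\|\le\|x(q)\|+1$. If moreover $|C(q,a)|\ge2$, then $\|r\|\le\|x(q)\|$.*

**Proof.** Candidate sets only shrink during a phase. It is therefore enough to consider $C(q,a)$ just after item 5 of Fill was executed for $q$ in Step 3.

If it contains distinct states $r,r'$, then $w(r,r')$ fits $r$ but not $x(q)a$. Hence $\|x(r)\|\le\|r\|\le\|x(q)\|$.

Suppose that $C(q,a)=\{r\}$. The forest started empty, and inserting an alias creates only offers that are one symbol longer. So aliases are inserted in non-decreasing order of length. If $r$ is already present, then $\|x(r)\|\le\|x(q)\|$. Otherwise $x(q)a$ remains an offer for $r$ until $r$ is inserted. □

A *break* is a triple $(q,a,w)$ such that $w$ separates $x(q)a$ from $x(r)$ for every $r\in C(q,a)$.

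**Lemma 6.2.** *A break yields a conflict or an escape with $O(N)$ membership queries.*

**Proof.** Suppose that $w$ fits every $r\in C(q,a)$. By (F2), it separates each such $r$ from $x(r)$ or from $x(q)a$. The first alternative is a conflict. If the second holds for all $r$, we have an escape.

Otherwise Lemma 6.1 gives $C(q,a)=\{r\}$, and $\|x(q)a\|<\|r\|$. Check whether $x(q)a$ is a copy of $r$. If it is, it is in conflict with $x(r)$. If it is not, a member of $V(r)$ separates it from $r$, and we have an escape. □

A pair $(q,w)$ is a *fault* if $w$ fits $x(q)$ and $T(x(q)w)\ne H_q(w)$. A sequence $w$ is *faulty* if $(q,w)$ is a fault for some $q$. This can be decided with $N$ queries. By Definition 4.3, $\epsilon$ is not faulty.

**Lemma 6.3.**

1. *If $(q,aw)$ is a fault, $w$ is not ambiguous, and no $(r,w)$ with $r\in C(q,a)$ is a fault, then $(q,a,w)$ is a break.*
2. *Suppose that $t=t't''$ is faulty, $t''$ is not faulty, and no sequence shorter than $t$ is ambiguous. Then a break can be found with $O(N\log(1+\|t'\|))$ membership queries.*

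**Proof.** For part 1, let $r\in C(q,a)$. By Lemma 6.1, $w$ fits $x(r)$. Hence
$$T(x(r)w)=H_r(w)=H_{h(q,a)}(w)=H_q(aw)\ne T(x(q)aw).$$
For part 2, binary search among the suffixes between $t$ and $t''$ finds a faulty suffix $aw$ such that $w$ is not faulty. Then part 1 applies. □

**Lemma 6.4.** *If the sequence $w$ chosen in Step 4 does not separate $r$ and $r'$, then $O(N\lambda)$ membership queries yield a conflict or an escape.*

**Proof.** Distinguishable states of an $N$-state DFA are distinguished by a sequence shorter than $N$. Thus $\|w\|<N$, by the choice of $w$.

By Lemma 6.1, $w$ fits $r$ and $r'$, so $T(rw)=T(r'w)$. Hence $T(sw)\ne H_s(w)$ for some $s\in\{r,r'\}$. Either $w$ separates $s$ from $x(s)$, which is a conflict, or $(s,w)$ is a fault. In the second case apply Lemma 6.3(2) with $t=w$ and $t''=\epsilon$, and then Lemma 6.2. □

**Lemma 6.5.** *Every counterexample in Step 5 yields a conflict or an escape without another language query. Apart from the cost of pruning, this takes $O(n^2\lambda+n\log m)$ membership queries over the whole run.*

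**Proof.** No sequence is ambiguous in Step 5. We first show that further pruning creates no ambiguity and leaves the faults unchanged. Let $H'$, with next-state function $h'$, be the automaton after pruning. We claim that $H'_q(w)=H_q(w)$ whenever $w$ fits $x(q)$. This is clear for $\epsilon$. If $aw$ fits $x(q)$, then induction, Lemma 6.1 and the absence of ambiguity give
$$H'_q(aw)=H'_{h'(q,a)}(w)=H_{h'(q,a)}(w)=H_{h(q,a)}(w)=H_q(aw).$$
Both assertions follow from the claim and Lemma 6.1.

Let $d$ be the least power of two greater than $N$. The learner keeps an auxiliary set $Z$ from phase to phase, and empties it whenever $d$ changes. Members of $Z$ will have length at most $l-d$. By (1), such sequences fit all states and all sequences $x(q)a$.

Let $t$ be the counterexample. Since $x(\epsilon)=\epsilon$, the pair $(\epsilon,t)$ is a fault. Remove the first $\min\{d,\|t\|\}$ symbols of $t$ to obtain $t''$. If $t''$ is not faulty, Lemmas 6.3(2) and 6.2 finish the work with $O(N\lambda)$ queries.

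Otherwise there is a fault $(q_0,t'')$, and $\|t''\|\le l-d$. Repeat the following *round*.

1. Prune with members of $Z$ until none of them separates two members of any candidate set. The pair $(q_0,t'')$ remains a fault.
2. Follow $t''$ in $H$ from $q_0$, pairing each state with the unread suffix. The first pair is a fault and the last is not. With $O(\log m)$ queries, binary search finds a fault $(q,aw)$ such that $(h(q,a),w)$ is not a fault.
3. If no $(r,w)$ with $r\in C(q,a)$ is a fault, finish by Lemmas 6.3(1) and 6.2. Otherwise take such a fault $(r,w)$. As $w$ is not ambiguous, it separates $x(r)$ from $x(h(q,a))$. If it separates one of these aliases from its state, we have a conflict. If not, it separates $r$ from $h(q,a)$, and we add $w$ to $Z$.

Fix a value of $d$, and let $Y$ be the set of sequences that are states at some time while $d$ has this value. Then $|Y|<2d$, and all members of $Z$ fit all members of $Y$. Partition $Y$ according to the values $T(yz)$, $z\in Z$. By item 1, each addition to $Z$ strictly refines this partition. So there are fewer than $2d$ additions, and reading all these values takes $O(d^2)$ queries.

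The values of $d$ are powers of two not exceeding $2n$. By (F1), there are at most $n$ phases. Hence the whole run has $O(n)$ rounds, and the values $T(yz)$ cost $O(n^2)$ queries. Items 2 and 3 cost $O(n+\log m)$ queries per round. □

**Theorem 6.1.** *The $L^l_F$ algorithm returns a minimal DFCA of $U$ w.r.t. $l$. At most $n-1$ of its language queries fail.*

**Proof.** Every phase is finite. Each added test makes a similar pair of states dissimilar, each iteration of Fill inserts a vertex, each renewal removes pending marks, and each pruning removes a candidate. Each merge removes a forest, and the rounds were bounded in Lemma 6.5.

A phase contains at most one language query, and it either returns $H$ or increases $N$ by one. By (F1), $N\le n$ at all times. So some phase returns a DFCA, after at most $n-1$ failed queries. This DFCA has at most $n$ states and is therefore minimal. □

## 7. Complexity

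There are at most $n$ phases, and at most $2n$ states are ever created. Each phase calls Fill at most twice and pushes at most one forest.

The ranks decrease strictly towards the top of the stack, except that the top two may be equal. A forest of rank $k$ results from $2^k$ pushes. Hence all ranks are at most $\log n$, and there are at most $\lambda+1$ forests.

### 7.1. Tests

**Lemma 7.1.** *After item 1 of Normalize, distinct states of the same level are dissimilar, and there are at most $N\lambda$ similar pairs of states. Throughout the run, $|W|\le4n\lambda$.*

**Proof.** If $r<q$ and $r\sim q$, then $|D(r)|\le|D(q)|/2$ after item 1, so the levels differ. There are at most $\lambda$ levels. For any sequence $v$, the states $q\ge v$ with $q\sim v$ are pairwise similar by (F3). Hence
$$|\{q\in Q\mid q\ge v,\ q\sim v\}|\le\lambda.\tag{2}$$
Summing over $v\in Q$ bounds the number of similar pairs.

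Let $\Phi=\sum_{q\in Q}\log|D(q)|$. This is non-negative and initially zero. Suppose that $w(q,r)$ is added to $W$. Before the addition, $D(r)\subseteq D(q)$ by (F3). Afterwards $q\not\sim r$, so the new sets $D'(q)$ and $D'(r)$ are disjoint, again by (F3). Therefore
$$|D'(q)|\,|D'(r)|\le|D(q)|^2/4<|D(q)|\,|D(r)|/2 .$$
No set $D(s)$ grows, so $\Phi$ falls by more than $1$.

Item 1 is never interrupted, so (2) holds whenever $Q$ is about to be enlarged. A new state contributes its own term, which is at most $\log n$. It also joins $D(q)$ for at most $\lambda$ old states $q$, raising each of their terms by at most $1$. Thus an enlargement raises $\Phi$ by at most $4\lambda$, and $|W|\le4n\lambda$. □

**Lemma 7.2.** *All calls of Normalize together use $O(pn^2\lambda^2)$ membership queries.*

**Proof.** The values $T(qw)$, for states $q$ and tests $w$, cost $O(n^2\lambda)$ queries. It remains to count the queries on aliases and sponsors that differ from their states.

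The first call makes no query. Divide the later calls into groups, each starting after a completed call and ending with the next completed call. Call a state or test *old* if it has been present since the completed call before the group, and *new* otherwise.

During a group no alias is created, and new states are their own sponsors. So at most $(p+\lambda+1)n$ aliases and sponsors are involved, and they all belong to old states.

Suppose that one of them, belonging to $q$, is checked with $w$ on behalf of the pair $q,r$. If both $w$ and $r$ were old, then $w$ would already be the witness of this pair, and there would be no check. So either $w$ is new, or $r$ is new and $w$ is the least old test separating $q$ and $r$. Each alias or sponsor therefore causes at most one query per new test and one per new state.

Summing over the groups gives at most $(p+\lambda+1)n(4n\lambda+2n)$ queries. □

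### 7.2. Sponsors and offers

**Lemma 7.3.** *Over the whole run, $O(pn\lambda)$ vertices are submitted to Renew.*

**Proof.** An unsuccessful call ends its phase, so such calls account for $O(n\lambda)$ vertices. The phases with $N<\sqrt n$ insert at most $2n$ vertices in all. It remains to consider successful calls with $N\ge\sqrt n$. For these, $K\ge2\lambda$.

For a sequence $v$, let $S(v)$ be the set of states $\sigma$ of $M$ with the following property: for every test $w$ that fits $v$, $M$ accepts $w$ from $\sigma$ exactly when $T(vw)=1$. This set contains the state reached by $v$.

For a fixed pair $(q,a)$, the set $S(u(q,a))$ never grows. Indeed, $W$ only grows, and a renewal replaces $u(q,a)$ by a shorter similar sequence. Call the renewal of $(q,a)$ *light* if it leaves at most half of this set, and *heavy* otherwise. Each of the at most $2pn$ pairs has at most $\log n$ light renewals. It is thus enough to prove that each call contains at most $\lambda\le K/2$ heavy renewals.

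Let the call concern vertices $r_1,\dots,r_K$, with $s\in B(r_i)$ for all $i$. Let $x_i$ be the alias of $r_i$, and let $u_i$ be the sequence $u(q,a)$ that $x_i$ replaces.

*The sets $S(u_i)$ form a chain.* After Normalize, $w(r_i,s)$ is the least test that separates $r_i$ and $s$. It does not fit $u_i$. A test $w$ that fits $u_i$ is therefore shorter, so it fits $r_i$ and $s$ and does not separate them. The checks in Renew give
$$T(u_iw)=T(x_iw)=T(r_iw)=T(sw).$$
Thus $S(u_i)$ consists of the states of $M$ that agree with $s$ on all tests of length at most $l-\|u_i\|$. Such sets are nested.

*The sets $S(x_i)\subseteq S(u_i)$ are pairwise disjoint.* The $r_i$ have the same level, so by Lemma 7.1 any two of them are separated by a test. That test also separates their aliases, because $x_i\sim r_i$ and $\|x_i\|\le\|r_i\|$.

List the heavy indices so that the sets $S(u_i)$ increase. For each such $i$, the sets $S(x_j)$ listed earlier lie in $S(u_i)\setminus S(x_i)$, which is smaller than $S(x_i)$. So the union of the listed sets $S(x_j)$ more than doubles at each step after the first. Its size lies between $1$ and $n$. Hence there are at most $\lambda$ heavy indices. □

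**Lemma 7.4.** *Apart from pruning, all calls of Fill and Renew together use $O(pn^2\lambda^2)$ membership queries.*

**Proof.** A vertex submitted to Renew costs $O(N+|W|)=O(n\lambda)$ queries. By Lemma 7.3, only $O(pn\lambda)$ sequences ever occur as $u(q,a)$, and their values on all tests cost $O(pn^2\lambda^2)$ queries. An offer that ends the phase costs $O(N)$ further queries.

For an accepted offer $x$ for $r$, item 3 queries $T(xw(r,s))$ only when $w(r,s)$ is not covered. Then either $s\in B(r)$ or $w(r,s)\notin W$. After Normalize, the second case implies $r\sim s$. By Lemma 7.1, it occurs $O(N\lambda)$ times per call of Fill.

It remains to sum the numbers $|B(r)|$. The vertices that are renewed contribute $O(pn^2\lambda)$ over the whole run. When a call of Fill ends or is interrupted, item 6 ensures that each state $s$ lies in $B(r)$ for at most $K$ pending vertices $r$ of each level. These vertices contribute at most $NK\lambda=O(n\lambda^2)$ per call, and there are at most $2n$ calls. □

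### 7.3. Records

**Lemma 7.5.** *All prunings and moves together, including their calls of Store, use $O(pn^2\lambda^2)$ membership queries.*

**Proof.** We regard a moved record as the same record. At most $pn^2$ records exist at any time. They are destroyed only in Lemma 5.1, at a rate of $O(pn\lambda)$ per phase. Hence $O(pn^2\lambda)$ records are ever created.

A record that leaves a forest of rank $k$ enters the top forest, also of rank $k$. The rank of that forest is increased before any forest is pushed above it, even if the merge is interrupted. So the successive moves of a record start from strictly increasing ranks, and there are at most $\lambda$ of them.

At most one call of Store per phase is interrupted. Thus there are $O(pn^2\lambda^2)$ calls, each preceded by $O(1)$ queries.

It remains to pay for the copy checks in the cuts. Let
$$\Psi=\sum_c\max\{0,\ \mathrm{load}(c)-N\},$$
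where $c$ ranges over the children of roots in all forests. Storing a record raises $\Psi$ by at most $1$, and no other operation raises it. A successful cut removes a term equal to $N$, and the children of the new root contribute nothing. It therefore lowers $\Psi$ by $N$, while costing fewer than $N$ queries.

Consequently, the successful cuts cost no more than the number of calls of Store. There is at most one unsuccessful cut per phase. □

### 7.4. The overall bound

**Theorem 7.1.** *Let $U\subseteq A[l]$ have a minimal DFCA with $n\ge2$ states, and let $p=|A|$. The $L^l_F$ algorithm finds a minimal DFCA of $U$ w.r.t. $l$ using*

* *at most $n$ language queries, each on a DFA with at most $n$ states, and*
* *$O(pn^2\log^2n+n\log m)$ membership queries, each of length at most $l$.*

*It is deterministic and runs in time polynomial in $p$, $n$, $m$ and $\log l$.*

**Proof.** Correctness and the number of language queries are given by Theorem 6.1.

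In each phase, determining the final states of $H$ and applying Lemmas 5.1, 5.2 and 6.4 takes $O((p+\lambda)n)$ queries. All other membership queries are counted in Lemmas 6.5, 7.2, 7.4 and 7.5. The total is $O(pn^2\lambda^2+n\log m)$.

States, aliases and sponsors are shorter than $n$. A separating sequence is a suffix of a counterexample, or is shorter than $n$, or is obtained by putting one symbol in front of an earlier separating sequence. The last case raises the maximum length by at most one per phase. So all sequences have length $O(m+n)$.

The counts above bound all loops by polynomials. A shortest ambiguous sequence is found by breadth-first search on pairs of states of $H$. The remaining operations are direct searches in data of polynomial size. □

### 7.5. A lower bound

**Theorem 7.2.** *Let $p\ge3$, $n\ge8$ and $l\ge2\lceil\log_pn\rceil+1$. Suppose that a deterministic learner finds a DFCA, with at most $n-1$ failed language queries, for every $U\subseteq A[l]$ that has a DFCA with at most $n$ states. Then on some such $U$ it makes at least*
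$$\tfrac12(p-2)\,n\,(\lfloor n/4\rfloor-1)$$
*membership queries, whatever the size of its hypotheses.*

**Proof.** Put $j=\lfloor n/4\rfloor$ and $k=n-1-j$. Let $P$ and $R$ consist of the first $k$ and the first $j$ sequences, respectively. Both sets are prefix-closed and suffix-closed. The set $E=PA\setminus P$ has $(p-1)k+1$ elements, and none is a proper prefix of another.

For $\varphi:E\to R$, let $U_\varphi=\{e\varphi(e)\mid e\in E\}$. These languages are distinct subsets of $A[l]$. Each is accepted by a DFA with $n$ states: one for each prefix in $P$, one for each remaining suffix in $R$, and a sink.

The adversary keeps, for each $e\in E$, a set $R_e$ of possible values of $\varphi(e)$, initially $R$. Call $e$ *open* if $|R_e|\ge2$.

* A membership query $er$, with $e$ open and $r\in R_e$, is answered by $0$, and $r$ is removed from $R_e$. On every other query, all remaining languages agree.
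* For a language query made while some $e$ is open, the adversary picks $r\in R_e$ and returns $er$. If the hypothesis accepts $er$, it removes $r$ from $R_e$. Otherwise it sets $R_e=\{r\}$.

The answers always agree with some $U_\varphi$, and the learner cannot finish while any $e$ is open. Language queries affect at most $n-1$ of the sets $R_e$. Each of the other sets requires $j-1$ membership queries. Since $k\ge3n/4-1$, their number is at least
$$(p-1)k-n+2\ \ge\ n/2+(p-3)(3n/4-1)\ \ge\ (p-2)n/2.\qquad\square$$

## 8. Conclusions

A minimal cover automaton can be learned with $n$ language queries and $O(pn^2\log^2n+n\log m)$ membership queries, in place of the $O(p(mn^3+n^4))$ bound for $L^l$. For alphabets with at least three symbols and counterexamples of length $2^{O(pn)}$, this is optimal up to a factor $O(\log^2 n)$.

Whether that factor can be removed remains open, as does the corresponding lower bound for two symbols. The results concern the worst case, and the algorithm has not been evaluated experimentally. It would also be of interest to extend the method to the cover tree automata of [6].
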